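# On the representation of multiobjective programming problems by logconcave probabilistic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the largest of several linear functions is minimized subject to linear constraints, then the dual problem is the convexification of a probabilistic constrained problem with a suitable discrete random vector. We ask what is lost if the random vector has to be logconcave, so that the probabilistic constrained problem is itself convex. For nonnegative data, $n$ variables and probability level $p$, the worst case factor between the optimum values is at most $\min\{\sqrt n,\ 1/(1-p^{1/n})\}$ and at least one sixteenth of this number. The upper bound is asymptotically exact, as $n\to\infty$, if $p\ge n^{-1/7}$, and also if $\log(1/p)/\sqrt n\to\infty$. In particular, at any fixed level no logconcave distribution improves asymptotically on independent Rayleigh variables in the worst case. The lower bounds are derived from an instability property that holds for all probability distributions.

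## 1 Introduction

Probabilistic constraints entered optimization through the works of Charnes, Cooper, Symonds (1958), Miller, Wagner (1965) and Prékopa (1970). Komáromi (1986) developed a duality theory for them in the continuous case. Prékopa (2007) extended it to discrete random vectors and interpreted the duals as multiobjective problems.

We start from the simplest multiobjective problem of that theory:

$$\begin{aligned}&\min\Big\{\max_{1\le i\le M}c_i^Tx\Big\}\\&\text{subject to}\\&Ax\ge b,\quad x\ge0,\end{aligned}\tag{1}$$

where $x\in R^n$. Throughout the paper $c_1,\dots,c_M$, $A$ and $b$ are nonnegative, $A$ has no zero row, and all components of $c_1+\dots+c_M$ are positive. The dual of (1) is

$$\begin{aligned}&\max b^Tu\\&\text{subject to}\\&A^Tu\le\sum_{i=1}^M\mu_ic_i,\quad\sum_{i=1}^M\mu_i=1,\quad u\ge0,\ \mu\ge0.\end{aligned}\tag{2}$$

We compare it with the probabilistic constrained problem

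$$\begin{aligned}&\max b^Tu\\&\text{subject to}\\&P(A^Tu\le\gamma)\ge p,\quad u\ge0,\end{aligned}\tag{3}$$

where $\gamma$ is a random cost vector and $0<p<1$. In the notation of Prékopa (2007), $\gamma=-\eta$.

The link between (2) and (3) is provided by the $p$-efficient points of Prékopa (1990), i.e., the minimal points at which a c.d.f. is at least $p$.

**Theorem 1.** (Prékopa, Vizvári, Badics, 1998) *Every finite antichain is, for every $0<p<1$, the set of $p$-efficient points of some discrete distribution.*

If we apply this to $-c_1,\dots,-c_M$, assumed to form an antichain, then (2) becomes the convexification of (3). Problem (3) itself is nonconvex, and its optimum value may be much smaller.

The difficulty disappears if $\gamma$ is *logconcave*, i.e., if

$$P(\gamma\in\lambda C+(1-\lambda)D)\ge P(\gamma\in C)^\lambda P(\gamma\in D)^{1-\lambda}$$

for all closed convex sets $C,D$ and $0<\lambda<1$. Every distribution with a logconcave density has this property (Prékopa, 1971, 1973), and in that case (3) is a convex problem. In the continuous part of Prékopa (2007) the distribution is given, and the multiobjective term is read off from it. We ask the question in the direction of Theorem 1: given the multiobjective term, can the distribution be chosen logconcave, and if not, how close can we come?

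**Definition 1.** A *corner* is a compact convex set $K\subset R^n_+$ with nonempty interior such that $0\le c'\le c\in K$ implies $c'\in K$. For $c\ge0$ we write $\|c\|_K=\min\{t\ge0\mid c\in tK\}$.

The objective function in (1) equals $\max_{c\in K}c^Tx$, where $K$ is the smallest corner containing $c_1,\dots,c_M$. We say that these vectors *generate* $K$. General corners correspond to infinitely many objective functions. Let us introduce the notations

$$G(c)=P(\gamma\ge c),\qquad K_p(\gamma)=\{c\in R^n_+\mid G(c)\ge p\}.$$

**Definition 2.** The random vector $\gamma$ *represents $K$ at level $p$ with distortion $\kappa$* if

$$K\subset K_p(\gamma)\subset\kappa K.\tag{4}$$

Let $\Delta(n,p)$ designate the supremum, over all corners $K\subset R^n_+$, of the infimum of the distortions that can be achieved by logconcave random vectors.

We show in Section 2 that (4) holds exactly when the optimum value of (3) lies between that of (1) and $\kappa$ times that of (1), for all $A$ and $b$. Our main result is the following.

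**Theorem 2.** *Let*

$$B(n,p)=\min\Big\{\sqrt n,\ \frac1{1-p^{1/n}}\Big\}.$$

*(a) For every $n\ge1$ and $0<p<1$ we have $\frac1{16}B(n,p)\le\Delta(n,p)\le B(n,p)$.*

*(b) If $n\to\infty$ and $p=p_n\ge n^{-1/7}$, then $\Delta(n,p)=(1-o(1))\sqrt n$.*

*(c) If $n\to\infty$ and $\log(1/p_n)/\sqrt n\to\infty$, then $\Delta(n,p_n)=(1-o(1))/(1-p_n^{1/n})$.*

The two terms of $B(n,p)$ coincide at $p=(1-n^{-1/2})^n$, which is of order $e^{-\sqrt n}$. Down to that level the choice of $p$ changes the worst case by at most a constant factor, and independent components are, up to a constant factor, as good as arbitrary logconcave dependence. Below that level a uniform distribution takes over. For the levels not covered by (b) and (c) we determine the order of $\Delta(n,p)$ but not its asymptotic constant.

We know of no earlier estimate of $\Delta(n,p)$. The closest results concern submodular functions:

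- Goemans, Harvey, Iwata, Mirrokni (2009) approximated them by the use of the ellipsoid of John (1948), which also gives our term $\sqrt n$.
- Badanidiyuru et al. (2012) showed that a maximum of additive set functions can be at a distance of order $\sqrt n$ from all submodular functions. Patton, Russo, Singla (2023) studied the analogous question for norms.

Since $1-G$ is submodular, these results suggest the order $\sqrt n$ when $p$ is close to 1, and the block example of our Section 5 is of the type used there. They do not give the constant in (b), the dependence on $p$, or (c). A related qualitative fact is that, from dimension three on, not every corner arises from a max-stable distribution (see Molchanov, 2008). In Section 7 we obtain its asymptotically sharp quantitative form.

The paper is organized as follows. Section 2 relates distortion to optimum values and proves the upper bound. Section 3 contains a comparison principle for arbitrary distributions. In Section 4 we apply it to finite projective planes and obtain (b). In Section 5 we apply it to a sum of maxima and obtain (a) and (c). Section 6 shows that the corresponding question for random right hand sides has no finite answer. Some consequences are listed in Section 7.

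## 2 Optimum values and two logconcave representations

Let $V$ designate the infimum of $\max_{c\in K}c^Tx$ subject to $Ax\ge b$, $x\ge0$. Let $V_\gamma$ be the supremum in problem (3).

**Theorem 3.** *For any corner $K$ and any random vector $\gamma$, relation (4) holds if and only if $V\le V_\gamma\le\kappa V$ for all nonnegative $A$ without zero rows and all $b\ge0$.*

*Proof.* Since $K$ is compact and convex, the minimax theorem and linear programming duality give

$$V=\max_{c\in K}\ \max\{b^Tu\mid A^Tu\le c,\ u\ge0\}=\max\{b^Tu\mid A^Tu\in K,\ u\ge0\}.$$

The value $V_\gamma$ is given by the last expression, as a supremum, with $K_p(\gamma)$ in place of $K$. Hence (4) implies the inequalities.

Conversely, let $c\ge0$, $c\ne0$, and choose $A=c^T$, $b=1$. Then $V=1/\|c\|_K$ and $V_\gamma=\sup\{u\ge0\mid uc\in K_p(\gamma)\}$. The function $G$ is nonincreasing and upper semicontinuous. Therefore $V\le V_\gamma$ implies $c/\|c\|_K\in K_p(\gamma)$, which gives the first inclusion. If $c\in K_p(\gamma)$, then $1\le V_\gamma\le\kappa/\|c\|_K$, which gives the second. □

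**Remark 1.** Without a restriction on the distribution, any distortion $\kappa>1$ can be achieved at any level. Choose points $d_1,\dots,d_N\in\kappa K$ such that every point of $K$ lies below one of them, and put $w=\min\{p,1-p\}/N$. Let $\gamma$ take each $d_i$ with probability $w$, a common upper bound of the $d_i$ with probability $p-w$, and the value $0$ otherwise. Then $K_p(\gamma)$ is the union of the boxes $[0,d_i]$.

**Theorem 4.** *Let $K\subset R^n_+$ be a corner and $0<p<1$.*

*(i) $K$ is represented at level $p$, with distortion $\sqrt n$, by a vector of independent Rayleigh variables.*

*(ii) If $\kappa=1/(1-p^{1/n})$, then the uniform distribution on $\kappa K$ represents $K$ at level $p$ with distortion $\kappa$.*

*Both distributions have logconcave densities. Hence $\Delta(n,p)\le B(n,p)$.*

*Proof.* (i) The set $\hat K=\{c\mid(|c_1|,\dots,|c_n|)\in K\}$ is a convex body symmetric about the origin. By John's theorem it contains a unique ellipsoid $\mathcal E$ of largest volume, and $\hat K\subset\sqrt n\,\mathcal E$. By uniqueness, $\mathcal E$ is invariant under sign changes of the coordinates. Thus $\mathcal E=\{c\mid\sum_ic_i^2/\alpha_i^2\le1\}$ with some $\alpha_i>0$.

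Take independent $\gamma_1,\dots,\gamma_n$ with

$$P(\gamma_i\ge t)=p^{\,t^2/(n\alpha_i^2)},\qquad t\ge0.$$

Their densities are of the form $2\beta te^{-\beta t^2}$, $t>0$, hence logconcave. We have $K_p(\gamma)=\sqrt n\,\mathcal E\cap R^n_+$, and this set lies between $K$ and $\sqrt nK$.

(ii) If $c\in K$, then the set $c+(\kappa-1)K$ is contained in $\kappa K$, and all its points lie above $c$. Comparing volumes, we obtain $G(c)\ge(1-1/\kappa)^n=p$. If $c\ge0$ is outside $\kappa K$, then so is every point above $c$, and $G(c)=0$. □

The homothety in (ii) is a standard device in the approximation of convex bodies by random polytopes; see, e.g., Naszódi (2019).

## 3 A comparison principle for arbitrary distributions

To obtain lower bounds we construct two random points. The first lies in $K$ and the second far outside $K$, but the second exceeds any given vector hardly more often than the first.

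**Definition 3.** Let $\tau>0$ and $0\le\varepsilon<1$. A *$(\tau,\varepsilon)$-pair* for the corner $K$ consists of two random points $X,Y$ of $R^n_+$ such that $X\in K$, $\|Y\|_K\ge\tau$ and

$$P(Y\not\le y)\le\frac{P(X\not\le y)}{1-\varepsilon}\qquad\text{for all }y\in R^n.\tag{5}$$

If $y$ has a negative component, then both probabilities in (5) are equal to 1. Thus it is enough to check (5) for $y\ge0$.

**Lemma 1.** *Suppose that $K$ has a $(\tau,\varepsilon)$-pair. Let $\gamma$ be any random vector and $0<p\le1$. If $K\subset K_p(\gamma)$, then there exists $c\ge0$ such that*

$$\|c\|_K\ge\tau,\qquad G(c)\ge\frac{p-\varepsilon}{1-\varepsilon}.$$

*Proof.* Integrating (5) with respect to the distribution of $\gamma$, we get

$$E[1-G(Y)]\le\frac{E[1-G(X)]}{1-\varepsilon}\le\frac{1-p}{1-\varepsilon}.$$

Take for $c$ a value of $Y$ at which $1-G$ does not exceed its expectation. □

The only consequence of logconcavity that we need is the inequality

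$$G(tc)\ge G(c)^tG(0)^{1-t},\qquad c\ge0,\ 0<t<1.\tag{6}$$

It follows from the definition if $C$ and $D$ are the orthants with vertices $c$ and $0$. We do not assume that $\gamma\ge0$, so normal distributions are included.

**Lemma 2.** *Suppose that $K$ has a $(\tau,\varepsilon)$-pair, and that $\varepsilon\le p\delta/(1+\delta)$ for some $\delta>0$. If $\gamma$ satisfies (6) and represents $K$ at level $p$ with distortion $\kappa$, then $\kappa\ge\tau/(1+\delta)$.*

*Proof.* We have $G(0)\ge p>0$. Replace $\gamma$ by its conditional distribution given $\gamma\ge0$, and $p$ by $p/G(0)\in[p,1]$. On $R^n_+$ the function $G$ is divided by $G(0)$. Hence the set $K_p(\gamma)$ is unchanged, and both (6) and the condition on $\varepsilon$ remain valid. So we may assume that $G(0)=1$ and $0<p\le1$.

The function $t\mapsto1-p^t$ is concave and vanishes at 0. Therefore

$$p(1-p^\delta)\ge\frac{p\delta}{1+\delta}(1-p^{1+\delta})\ge\varepsilon(1-p^{1+\delta}),$$

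which is equivalent to $(p-\varepsilon)/(1-\varepsilon)\ge p^{1+\delta}$.

Thus the point $c$ of Lemma 1 satisfies $G(c)\ge p^{1+\delta}$. By (6), $c/(1+\delta)\in K_p(\gamma)\subset\kappa K$, and the assertion follows from $\|c\|_K\ge\tau$. □

## 4 The case of a high probability level

Let $q$ be a prime. The projective plane of order $q$ has $v=q^2+q+1$ points and the same number of lines. Each line contains $q+1$ points and each point lies on $q+1$ lines. Two distinct points lie on exactly one line, and two distinct lines have exactly one common point.

For a set $S$ of points let $H(S)$ designate the set of lines that meet $S$. We first divide the lines into two classes that cannot be told apart by any of the sets $H(S)$.

**Lemma 3.** *Let $\theta=(12q^{-1}\log v)^{1/3}$ and assume that $\theta<1/8$. The lines can be partitioned into two classes $\mathcal L_+$, $\mathcal L_-$ in such a way that, for every $S$ and both signs,*

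$$\frac{1-2\theta}2|H(S)|\le|H(S)\cap\mathcal L_\pm|\le\frac{1+2\theta}2|H(S)|.\tag{7}$$

*Proof.* Let $|S|=s\ge1$. Counting incidences, we obtain

$$\sum_L|L\cap S|=(q+1)s,\qquad\sum_L|L\cap S|^2=(q+1)s+s(s-1)=s(q+s).$$

The Cauchy–Schwarz inequality now gives

$$|H(S)|\ge\frac{(q+1)^2s}{q+s}\ge\frac{vs}{q+s}.\tag{8}$$

Assign independent signs $\pm1$ to the lines, each value with probability $1/2$. Let $\sigma(S)$ be the sum of the signs over $H(S)$, and put $s_0=\lceil q/\theta\rceil$.

If $s\le s_0$, then $q+s\le3q/\theta$, and (8) gives $|H(S)|\ge\theta qs/3$. By the inequality of Hoeffding (1963),

$$P\big(|\sigma(S)|>\theta|H(S)|\big)\le2e^{-\theta^2|H(S)|/2}\le2e^{-\theta^3qs/6}=2v^{-2s}.$$

There are at most $v^s$ sets of size $s$, and $\sum_{s\ge1}2v^{-s}<1$. Hence we can fix the signs so that $|\sigma(S)|\le\theta|H(S)|$ whenever $|S|\le s_0$.

If $|S|>s_0$, choose $S_0\subset S$ with $|S_0|=s_0$. By (8), $|H(S_0)|\ge v/(1+\theta)$. Thus at most $\theta|H(S_0)|$ lines lie outside $H(S_0)$, and

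$$|\sigma(S)|\le|\sigma(S_0)|+\theta|H(S_0)|\le2\theta|H(S)|.$$

The two sign classes therefore satisfy (7). □

**Theorem 5.** *For every sufficiently large $n$ there is a corner $K\subset R^n_+$, generated by at most $n$ vectors with components 0 and 1, that has a $(\tau,\varepsilon)$-pair with*

$$\tau=(1-o(1))\sqrt n,\qquad\varepsilon=O\big(n^{-1/6}(\log n)^{1/3}\big).$$

*If $\gamma$ satisfies (6) and represents $K$ at a level $p\ge n^{-1/7}$, then its distortion is at least $(1-o(1))\sqrt n$, uniformly in $\gamma$ and $p$.*

*Proof.* Let $q$ be the largest prime with $v\le n$. By the prime number theorem, $q=(1-o(1))\sqrt n$. Identify the first $v$ coordinates with the points of the plane, and let $1_L$ be the incidence vector of the line $L$.

Let $K$ be generated by the vectors $1_L$, $L\in\mathcal L_+$, and the unit vectors of the remaining coordinates. By (7), every point lies on a line of $\mathcal L_+$, so $K$ has nonempty interior.

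If $L'\in\mathcal L_-$, then $1_{L'}^Tc\le1$ for each generating vector $c$, hence for each $c\in K$. Since $1_{L'}^T1_{L'}=q+1$, it follows that $\|1_{L'}\|_K\ge q+1$.

Let $X$ and $Y$ be the incidence vectors of uniformly chosen lines from $\mathcal L_+$ and $\mathcal L_-$, respectively. For $y\ge0$ let $S$ be the set of points $i$ with $y_i<1$. Then $1_L\not\le y$ if and only if $L\in H(S)$. Applying (7) to $S$ and to the set of all points, we get

$$P(Y\not\le y)=\frac{|H(S)\cap\mathcal L_-|}{|\mathcal L_-|}\le\Big(\frac{1+2\theta}{1-2\theta}\Big)^2\frac{|H(S)\cap\mathcal L_+|}{|\mathcal L_+|}\le\frac{P(X\not\le y)}{1-8\theta}.$$

Thus $X,Y$ is a $(q+1,8\theta)$-pair.

If $p\ge n^{-1/7}$, then $\delta=16\theta/p$ tends to 0 uniformly in $p$. As soon as $\delta\le1$, we have $8\theta\le p\delta/(1+\delta)$, and Lemma 2 gives $\kappa\ge(q+1)/(1+\delta)$. □

Theorems 4 and 5 prove part (b) of Theorem 2.

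## 5 The case of an arbitrary probability level

Let $m=\lfloor\sqrt n\rfloor$ and divide the first $m^2$ coordinates into blocks $I_1,\dots,I_m$ of size $m$. In this section we use a single corner for all levels:

$$Q_n=\Big\{c\in[0,1]^n\ \Big|\ \sum_{i\in I_j}c_i\le1,\ j=1,\dots,m\Big\}.$$

The corresponding objective function is a sum of maxima:

$$\max_{c\in Q_n}c^Tx=\sum_{j=1}^m\max_{i\in I_j}x_i+\sum_{i>m^2}x_i,\qquad x\ge0.$$

For $z\in R^m_+$ we write $|z|=z_1+\dots+z_m$. The next lemma compares $m$ independent points placed in different blocks with the same points placed in one block.

**Lemma 4.** *Let $Z^1,\dots,Z^m$ be independent, identically distributed random points of $R^m_+$ with $|Z^l|\le1$. Let $Z^*$ be their componentwise maximum. If $P(|Z^*|<\tau)\le\varepsilon<1$, then $Q_n$ has a $(\tau,\varepsilon)$-pair.*

*Proof.* Let $X$ be equal to $Z^j$ on $I_j$, $j=1,\dots,m$, and to zero elsewhere. Then $X\in Q_n$. Let $Y_0$ be equal to $Z^*$ on one block, chosen uniformly and independently, and to zero elsewhere. Then $\|Y_0\|_{Q_n}=|Z^*|$.

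For $y\ge0$ put $f_j=P(Z^1\le y_{I_j})$, where $y_{I_j}$ is the restriction of $y$ to $I_j$. By the inequality between the geometric and arithmetic means,

$$P(X\le y)=\prod_{j=1}^mf_j\le\frac1m\sum_{j=1}^mf_j^m=P(Y_0\le y).$$

Let $Y$ have the conditional distribution of $Y_0$ given $|Z^*|\ge\tau$. The condition has probability at least $1-\varepsilon$, so

$$P(Y\not\le y)\le\frac{P(Y_0\not\le y)}{1-\varepsilon}\le\frac{P(X\not\le y)}{1-\varepsilon}.\qquad□$$

### 5.1 The order of the distortion

**Theorem 6.** *For every integer $h\ge1$, the corner $Q_n$ has a $\big(m/(2h),\,2^{-(h-1)m-1}\big)$-pair. If $\gamma$ satisfies (6) and represents $Q_n$ at level $p$ with distortion $\kappa$, then $\kappa\ge B(n,p)/16$.*

*Proof.* Draw $h$ elements of $\{1,\dots,m\}$, uniformly and with replacement. Let $Z^1$ be equal to $1/h$ at the drawn positions and to zero elsewhere. Then $h|Z^*|$ is the number of distinct elements in $hm$ independent draws.

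There are at most $2^{m-1}$ subsets with fewer than $m/2$ elements. Each of them contains all the draws with probability at most $2^{-hm}$. The first assertion follows by Lemma 4.

Now put $k=\log(1/p)$ and $h=1+\lceil k/(m\log2)\rceil$. Then $\varepsilon\le p/2$, and Lemma 2, with $\delta=1$, gives

$$\frac1\kappa\le\frac{4h}m\le\frac8m+\frac{4k}{m^2\log2}.\tag{9}$$

Write $B=B(n,p)$. Since $\kappa\ge1$, we may assume that $B>16$. Then $m\ge16$, and

$$m\ge\tfrac{16}{17}\sqrt n\ge\tfrac{16}{17}B.$$

From $1/(1-e^{-t})\le1+1/t$ we also get $n/k\ge B-1\ge\frac{15}{16}B$. Hence the right hand side of (9) is at most

$$\frac1B\Big(8\cdot\frac{17}{16}+\frac4{\log2}\Big(\frac{17}{16}\Big)^2\frac{16}{15}\Big)<\frac{16}B.\qquad□$$

Theorems 4 and 6 prove part (a) of Theorem 2.

### 5.2 The exact constant at low levels

To match the uniform distribution we need a better choice of $Z^1$. We use a mixture of an atom and an exponential distribution. The same mixture is the optimal input of the additive exponential noise channel (Verdú, 1996).

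**Lemma 5.** *Let $0<a<1$, $\omega=2/\sqrt{am}$ and $\rho=am/(1-a)$. Put*

$$\tau=\frac1{(1+\omega)a},\qquad\varepsilon=\big(2e(1+\rho)e^{\omega\rho}\big)^m(1-a)^{m^2}.\tag{10}$$

*If $\varepsilon<1$, then $Q_n$ has a $(\tau,\varepsilon)$-pair.*

*Proof.* Let $W_{li}$, $l,i=1,\dots,m$, be independent. Each is equal to 0 with probability $1-a$ and has the density $ae^{-w}$ for $w>0$.

The row sum $R_l=\sum_iW_{li}$ has expectation $am$ and variance at most $2am$. By Chebyshev's inequality, the event $|R_l-am|\le\omega am$ has probability at least $1/2$. Let $Z^l$ be the $l$th row, conditioned on this event and divided by $(1+\omega)am$. Then $|Z^l|\le1$.

With the notation $W_i^*=\max_lW_{li}$ we have

$$P(|Z^*|<\tau)\le2^mP\Big(\sum_iW_i^*<m,\ \ \sum_{l,i}W_{li}\ge(1-\omega)am^2\Big).\tag{11}$$

Let $\lambda=1/(1-a)$, so that $\rho=\lambda am=(\lambda-1)m$. On the event on the right hand side of (11),

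$$\lambda\sum_{l,i}W_{li}-(1+\rho)\sum_iW_i^*\ge(1-\omega)\rho m-(1+\rho)m=-(1+\omega\rho)m.$$

The columns are independent, so Markov's inequality bounds the probability of that event by $e^{(1+\omega\rho)m}J^m$, where

$$J=E\exp\Big(\lambda\sum_lW_{l1}-(1+\rho)W_1^*\Big).$$

It remains to compute $J$. Since $a/(\lambda-1)=1-a$, we have, for $w\ge0$,

$$E\big[e^{\lambda W_{11}};\,W_{11}\le w\big]=1-a+a\,\frac{e^{(\lambda-1)w}-1}{\lambda-1}=(1-a)e^{(\lambda-1)w}.$$

Taking the $m$th power, we obtain

$$E\big[e^{\lambda\sum_lW_{l1}};\,W_1^*\le w\big]=(1-a)^me^{\rho w}.$$

Multiply this by $(1+\rho)e^{-(1+\rho)w}$ and integrate over $w\ge0$. By Fubini's theorem the left hand side becomes $J$, so $J=(1+\rho)(1-a)^m$.

Thus (11) is at most $\varepsilon$, and Lemma 4 applies. □

**Theorem 7.** *Suppose that $\log(1/p_n)/\sqrt n\to\infty$. If $\gamma$ satisfies (6) and represents $Q_n$ at any level $p\ge p_n$ with distortion $\kappa$, then*

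$$\kappa\ge\frac{1-o(1)}{1-p_n^{1/n}},$$

*uniformly in $\gamma$ and $p$.*

*Proof.* Fix $0<\alpha<1$. For those $n$ for which $p_n^{1/n}\le\alpha$, we have $\kappa(1-p_n^{1/n})\ge1-\alpha$, because $\kappa\ge1$.

For the other $n$ put $k=\log(1/p_n)<n\log(1/\alpha)$, and define $a$ by

$$(1-a)^{m^2}=p_n^{1+\alpha}.$$

The number $-\log(1-a)=(1+\alpha)k/m^2$ is bounded by a constant that depends only on $\alpha$. Hence both $am$ and $\rho$ lie between positive constant multiples of $\beta=k/m$, and $\beta\to\infty$. It follows that $\omega\to0$ and

$$m\log\big(2e(1+\rho)e^{\omega\rho}\big)=O(m\sqrt\beta)=o(k).$$

By (10), $\varepsilon=p_ne^{-\alpha k+o(k)}$. For large $n$ this is at most $p_n\alpha/(1+\alpha)\le p\alpha/(1+\alpha)$. Lemmas 5 and 2 now give

$$\kappa\ge\frac1{(1+\alpha)(1+\omega)a}.$$

The inequality $1-x^t\le t(1-x)$, valid for $0\le x\le1$ and $t\ge1$, shows that

$$a\le(1+\alpha)\frac n{m^2}\,(1-p_n^{1/n}).$$

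Since $n/m^2\to1$, we obtain $\kappa(1-p_n^{1/n})\ge(1+\alpha)^{-2}-o(1)$. As $\alpha$ is arbitrary, the theorem is proved. □

Theorems 4 and 7 prove part (c), and this completes the proof of Theorem 2.

## 6 The case of a random right hand side

The primal-dual scheme of Prékopa (2007) contains a second multiobjective term, $\min_is_i^Tz$, which is maximized. The vectors $s_i$ are the $p$-efficient points of a random right hand side $\xi\in R^r$. Let $F$ be the c.d.f. of $\xi$ and

$$S_p(\xi)=\{s\in R^r\mid F(s)\ge p\}.$$

Here no finite distortion can be guaranteed. The term $\min_iz_i$, which corresponds to the set $S$ below, is already a counterexample.

**Theorem 8.** *Let $r\ge3$ and $S=\{s\in R^r_+\mid s_1+\dots+s_r\ge1\}$. There are no logconcave $\xi$, $0<p<1$ and $\kappa\ge1$ such that $\kappa S\subset S_p(\xi)\subset S$.*

*Proof.* Suppose the contrary. Then $F(\kappa e_i)\ge p$ for each unit vector $e_i$, while $F(0)<p$. Each $\xi_j$ is logconcave, hence it is either constant or has no atoms.

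If $\xi_j$ is constant, then the constant is nonpositive, because $F(\kappa e_i)>0$ for $i\ne j$. This gives $F(0)=F(\kappa e_j)\ge p$, a contradiction. So no $\xi_j$ has atoms.

If $P(\xi_j\le0)>p$, then $P(\xi_j\le t)>p$ for some $t<0$, and $S_p(\xi)$ contains a point with a negative component. Therefore $P(\xi_j\le0)\le p$ for all $j$.

For $i\ne j$, the event $\{\xi\le\kappa e_i\}$ is contained in $\{\xi_j\le0\}$ and has probability at least $p$. So the two events agree almost surely and have probability $p$. Any two indices differ from a common third one, hence all the events $\{\xi_j\le0\}$ agree almost surely. This implies $F(0)=p$, again a contradiction. □

## 7 Applications

We mention four consequences. The second and third need no convexity assumption on the distribution.

**The level required for a given accuracy.** Fix $\kappa>1$, and let $p^*(n)$ be the supremum of the levels $p$ with $\Delta(n,p)\le\kappa$. Then

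$$\lim_{n\to\infty}p^*(n)^{1/n}=1-\frac1\kappa.$$

In fact, $p^*(n)\ge(1-1/\kappa)^n$ by Theorem 4. For any $\kappa'>\kappa$, Theorem 7, with $p_n=(1-1/\kappa')^n$, excludes all levels $p\ge p_n$ when $n$ is large. Thus a logconcave counterpart of Theorem 1 with bounded distortion exists, but only at exponentially small levels.

**Sensitivity to the probability level.** Let an arbitrary $\gamma$ represent $Q_n$ at a level $p>2^{-m}$ with distortion $\kappa$. By Theorem 6, with $h=2$, and Lemma 1, there is $c\ge0$ such that

$$\|c\|_{Q_n}\ge m/4,\qquad G(c)\ge p-2^{-m}(1-p).$$

Take $A=c^T$ and $b=1$ in problem (3). The optimum value at level $p$ is at most $4\kappa/m$, but it is at least 1 if the level is lowered by $2^{-m}(1-p)$. So the extreme dependence on $p$ in the construction of Remark 1 is shared by every accurate representation of $Q_n$.

**The number of scenarios.** Let $\gamma$ be given by $N$ equally likely scenarios, and suppose that it represents $Q_n$ at some level $p$ with distortion $\kappa$. Rounding $p$ up to a multiple of $1/N$ does not change $K_p(\gamma)$, so we may assume that $p$ is such a multiple.

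Choose $h=1+\lceil(\log_2N)/m\rceil$ in Theorem 6. Then $\varepsilon\le1/(2N)$, and the point of Lemma 1 satisfies $G(c)>p-1/N$. Hence $G(c)\ge p$, and

$$\kappa\ge\frac m{4+2(\log_2N)/m}.$$

Bounded distortion therefore requires a number of equally likely scenarios that is exponential in $n$, whatever the level.

**Norms of max-stable distributions.** The norms that describe max-stable distributions are, up to the scaling of the coordinates, of the form

$$\nu(c)=E\max_ic_iU_i,\qquad c\ge0,$$

where $U\ge0$ is an integrable random vector (see Molchanov, 2008). Every weighted Euclidean norm has this form: take suitable multiples of independent variables with c.d.f. $e^{-1/t^2}$. By John's theorem, for every corner $K$ there is such a $\nu$ with $\nu\le\|\cdot\|_K\le\sqrt n\,\nu$.

The factor $\sqrt n$ is asymptotically best possible. Let $K,X,Y$ be as in Theorem 5, and assume that $\nu\le\|\cdot\|_K\le\kappa\nu$. Apply (5) with $y_i=t/U_i$, taking $y_i=1$ where $U_i=0$. Integration over $t>0$ and over the distribution of $U$ gives

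$$\frac\tau\kappa\le E\,\nu(Y)\le\frac{E\,\nu(X)}{1-\varepsilon}\le\frac1{1-\varepsilon}.$$

Hence $\kappa\ge(1-o(1))\sqrt n$.
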